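# Polynomial-time Computation of Exact Correlated Equilibria with Welfare Guarantees in Compact Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Ellipsoid Against Hope algorithm of Papadimitriou and Roughgarden [2008], as revised by Jiang and Leyton-Brown [2015], finds an exact correlated equilibrium of a compact game. It gives no control over which equilibrium is found. We prove a guarantee on quality that holds for arbitrary finite games and objectives. Let $W$ be any function of the strategy profile, and let $\delta_p$ be the largest discrepancy between the change in player $p$'s utility and the change in $W$ when $p$ alone switches action. For every profile $b$ there is an exact correlated equilibrium with expected objective at least $W(b)-\sum_p\kappa(m_p)\delta_p$, where $m_p$ is the number of $p$'s actions and $\kappa(m)=(m-1)(m+2)/4$. We compute one in polynomial time whenever the game has polynomial type and both the utilities and $W$ have the polynomial expectation property. For two-action games, and for coarse correlated equilibria of all games, the loss is at most $\sum_p\delta_p$, which is optimal. The best Nash equilibrium can lose exponentially more. In potential games no potential is lost at all. As consequences we obtain exact correlated equilibria with 0.878 of the optimal welfare in cut games, and with at most 37/18 times the optimal cost in affine congestion games with explicitly listed strategies, where any ratio below 2 is NP-hard.

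## 1 Introduction

This paper asks how good a correlated equilibrium (CE) [Aumann, 1974] can be computed efficiently in a game with many players. For a game in normal form, a linear program finds the best CE under any objective. Large games, however, are given in compact representations, such as graphical, polymatrix and congestion games, and for these the program has exponentially many variables.

Finding *some* CE is tractable nonetheless. Papadimitriou and Roughgarden [2008] introduced the Ellipsoid Against Hope algorithm for representations with *polynomial type* and the *polynomial expectation property*. Jiang and Leyton-Brown [2015] gave it a separation oracle that returns pure strategy profiles, and thereby obtained an exact rational CE with polynomial support. They closed by suggesting, as a heuristic, that an oracle favoring profiles of high welfare might lead to equilibria of high welfare. We show how to choose the profiles so that this comes with a guarantee.

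### 1.1 What is known about computing good CE

Computing an optimal CE is NP-hard for many compact representations [Papadimitriou & Roughgarden, 2008]. It is tractable when a certain *deviation-adjusted* welfare function can be maximized exactly, for instance in polymatrix games on trees [Jiang & Leyton-Brown, 2011]. Barman and Ligett [2015] showed that it is NP-hard in general, and even in potential games, to decide whether any CE has higher welfare than the worst one. They also gave an algorithm for approximate CE of near-optimal welfare in aggregative games.

Outside such special classes, the standard guarantee for an efficiently computed exact CE is the *price of anarchy*, which applies to every equilibrium [Roughgarden, 2015]. Much better equilibria often exist. In a potential game, better responses lead from any profile to a pure Nash equilibrium whose potential is at least as good. This is the usual way to bound the *price of stability* [Anshelevich et al., 2008]. But finding a pure equilibrium of a congestion game is PLS-complete [Fabrikant et al., 2004], and finding a mixed one to exponential accuracy is complete for PPAD ∩ PLS [Babichenko & Rubinstein, 2021].

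The potential argument is also fragile. If incentives agree with the potential only up to an error $\delta$, that error can accumulate over exponentially many moves. For example, Candogan, Ozdaglar and Parrilo [2013] show that the stochastically stable profiles of logit dynamics lose at most $4\delta(|S|-1)$ in potential, where $|S|$ is the number of pure profiles.

### 1.2 Our results

Fix an objective $W$ and a *baseline* profile $b$, such as the output of an approximation algorithm that ignores incentives. The *misalignment* $\delta_p$ is the largest gap between the effect of a unilateral move by $p$ on her own utility and its effect on $W$. Our main result, Theorem 4.6, says that every finite game has an exact CE $x$ with

$$\mathbb E_x W\;\ge\;W(b)-\sum_p\kappa(m_p)\,\delta_p,\qquad \kappa(m)=\frac{(m-1)(m+2)}4 .$$

For coarse correlated equilibrium (CCE), $\kappa$ can be replaced by 1. If the game has polynomial type, and the utilities and $W$ have the polynomial expectation property, we compute such an equilibrium in deterministic polynomial time. The algorithm does not need to know the $\delta_p$, and its output obeys the same support bound as Jiang and Leyton-Brown's.

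To our knowledge, even the existence statement is new. When $W$ is social welfare, it says that the best CCE of any game falls short of the optimum by at most the sum, over players, of the largest harm that each can do to the others by leaving her optimal action. When $W$ is the potential of a nearby game, it says that each player's error is paid only $O(m_p^2)$ times. Correlation is essential here. In a two-action game with all $\delta_p\le2$, our CE loses at most $2n$, while every Nash equilibrium may lose $2^{\Omega(n)}$. Our coefficient is optimal for two actions and for CCE. For CE with $m$ actions we show that it must grow at least linearly in $m$, and we leave the gap to $m^2$ open.

In a compact potential game, the theorem converts any profile into an exact CE whose expected potential is at least as good. Truncated better-response dynamics does this for equilibria of inverse-polynomial accuracy, so the contribution in this special case is exactness. When welfare is proportional to the potential, it follows that the best exact CE is exactly as approximable as the best outcome. For congestion games with explicitly listed strategies and polynomial delays of degree $d$ with nonnegative coefficients, we get the following ratios to the optimal social cost.

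| $d$ | NP-hard below | Our exact CE | Price of anarchy |
|---|---|---|---|
| 1 | 2 | 2.056 | 2.5 |
| 2 | 5 | 8.5 | 9.58 |
| 3 | 15 | 27 | 41.5 |
| 4 | 52 | 97.7 | 267.6 |

The second column is due to Paccagnan and Gairing [2021] and holds even without incentive constraints. They attain it, up to an arbitrarily small error, by taxing the players; we leave the game unchanged. The last column is from Aland et al. [2011].

Our method starts from the familiar reading of a dual vector as one Markov chain per player. Ellipsoid Against Hope uses the stationary distributions of these chains. We instead start the chains at $b$ and stop them early, at a common time. Misalignment then costs each player at most $\delta_p$ times the length of her chain's trajectory. We bound this length by $\kappa(m_p)$, whatever the transition rates, and show that a good stopping time lies on a grid of polynomial size.

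Section 2 fixes notation and Section 3 reviews the tools we take from earlier work. Section 4 presents the algorithm and its analysis. Section 5 gives applications, Section 6 gives lower bounds, and Section 7 concludes.

## 2 Preliminaries

There are $n$ players. Player $p$ has action set $S_p$, of size $m_p\ge2$, and utility $u^p:S\to\mathbb R$, where $S=\prod_pS_p$. Let $m=\max_p m_p$. An *objective* is any function $W:S\to\mathbb R$.

For $f:S\to\mathbb R$ and real or complex vectors $x^p$ indexed by $S_p$, write
$$f(x^1,\dots,x^n)=\sum_{s\in S}f(s)\prod_p x^p_{s_p}.$$
This expression is linear in each $x^p$. When the $x^p$ are mixed strategies, it is the expectation of $f$ under the *product distribution* $x$. We identify an action with its unit vector.

**Definition 2.1.** Let $U$ be the matrix with a row for each $(p,i,j)$, where $i\ne j\in S_p$, and a column $U_s$ for each $s\in S$. Its entry is $u^p(s)-u^p(j,s_{-p})$ if $s_p=i$, and 0 otherwise. A distribution $x$ on $S$ is a *correlated equilibrium* if $Ux\ge0$. In the *coarse case*, $U$ instead has a row for each $(p,j)$, with entries $u^p(s)-u^p(j,s_{-p})$, and $Ux\ge0$ defines a *coarse correlated equilibrium*.

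We treat the two cases together. The number of rows is $N=\sum_pm_p(m_p-1)$ for CE and $N=\sum_pm_p$ for CCE.

**Definition 2.2.** Let $r^p=u^p-W$. The *misalignment* of player $p$ is
$$\delta_p=\max_{i,j,s_{-p}}\big[r^p(j,s_{-p})-r^p(i,s_{-p})\big].$$
For $b\in S$, let $\delta_p(b)$ be the same maximum with $i$ fixed to $b_p$, so that $0\le\delta_p(b)\le\delta_p$.

The objective $W$ is a potential [Monderer & Shapley, 1996] exactly when every $\delta_p$ is zero. The number $\max_p\delta_p$ is the maximum pairwise difference, in the sense of Candogan et al. [2013], between the game and a game with potential $W$. Given a baseline $b$, our target value is

$$v^*=W(b)-\sum_p\kappa(m_p)\delta_p\quad\text{for CE},\qquad v^*=W(b)-\sum_p\delta_p(b)\quad\text{for CCE}.\tag{1}$$

For computational statements, we assume that $W$ and all $u^p$ take integer values in $[-u,u]$, with $u$ given in binary. Rational inputs can be scaled by a common denominator. We call the game and objective a *compact instance* if they have two further properties:

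- *polynomial type*: $n$ and $m$ are polynomial in the input size;
- *polynomial expectation property*: given a rational product distribution $x$, we can compute $W(x)$ and each $u^p(x)$ in polynomial time.

In a compact instance, $v^*$ is a multiple of $1/2$ and $|v^*|\le V:=u(1+2nm^2)$.

## 3 The Ellipsoid Against Hope Algorithm

The best equilibrium solves the linear program

$$\max\ \sum_sW(s)x_s\qquad\text{subject to}\qquad Ux\ge0,\quad x\ge0,\quad\sum_sx_s=1.\tag{$P$}$$

By duality, its value is

$$\min_{y\ge0}\ \max_{s\in S}F_y(s),\qquad\text{where}\quad F_y(s)=W(s)+(U_s)^Ty.\tag{2}$$

When $W$ is social welfare, $F_y$ is the deviation-adjusted welfare of Jiang and Leyton-Brown [2011].

As in the existence proofs of Hart and Schmeidler [1989] and Myerson [1997], we read $y$ as a collection of Markov chains. Let $Q^p$ be the generator of a continuous-time chain on $S_p$, with off-diagonal entries $Q^p_{ij}=y_{pij}$ and zero row sums. In the coarse case take $Q^p_{ij}=y_{pj}$. In both cases
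$$(U_s)^Ty=\sum_p\sum_{j\ne s_p}Q^p_{s_pj}\,[u^p(s)-u^p(j,s_{-p})].$$
Averaging over a product distribution $x$ gives

$$F_y(x)=W(x)-\sum_pu^p(x^pQ^p,\,x^{-p}).\tag{3}$$

Papadimitriou and Roughgarden take each $x^p$ to be stationary, so that the sum in (3) vanishes. This is enough to find some equilibrium, but it says nothing about $W(x)$. Jiang and Leyton-Brown then replace $x$ by a pure profile, using the method of conditional probabilities. Their step applies equally to $F_y$.

**Lemma 3.1** (after [Jiang & Leyton-Brown, 2015]). *Given a compact instance, a rational $y\ge0$ and a rational product distribution $x$, we can compute $F_y(x)$, and a profile $s$ with $F_y(s)\ge F_y(x)$, in polynomial time.*

*Proof.* Equation (3) reduces $F_y(x)$ to polynomially many expectations. For each $p$, $F_y(x)$ is a convex combination of the values $F_y(j,x^{-p})$. Replace $x^p$ by the best action $j$, for one player after another. □

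We use the ellipsoid method in the following form.

**Lemma 3.2** (Theorem 6.4.1, [Grötschel et al., 1988]). *There is a deterministic algorithm that takes a separation oracle for a rational system of linear inequalities, the dimension, and a bound on the encoding length of each inequality. It finds a solution or reports infeasibility, in oracle time polynomial in the dimension and that bound.*

Suppose the system is infeasible and the oracle always answers with a violated inequality of the system. Then the polynomially many inequalities it returns are infeasible by themselves, because the same run is also a valid run for that subsystem.

## 4 Our Algorithm

By (2), we must find for each $y\ge0$ a profile with $F_y(s)\ge v^*$. We look for it along the curve of product distributions

$$x^p(t)=b_p\,e^{tQ^p},\qquad t\ge0.\tag{4}$$

### 4.1 The Length of a Markov Trajectory

In this subsection, $Q$ is a generator on $m\ge2$ states with positive off-diagonal entries and stationary distribution $\mu$. For complex vectors $f,g$, define
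$$\langle f,g\rangle=\sum_i\mu_if_i\bar g_i,\qquad a(f,g)=\langle-Qf,g\rangle,\qquad \mathcal E(f)=\operatorname{Re}a(f,f),$$
and let $\|\cdot\|$ be the norm of this inner product. We first record a *sector condition*. Deriving such conditions from cycle decompositions is standard in the study of nonreversible chains (see, e.g., [Komorowski et al., 2012]).

**Lemma 4.1.** *We have $\mathcal E\ge0$ and $|a(f,g)|\le\frac m2\sqrt{\mathcal E(f)\mathcal E(g)}$. Moreover, $\|e^{zQ}f\|\le\|f\|$ for every complex $z$ with $|\arg z|\le\pi/m$.*

*Proof.* Write $a(f,g)=\sum_{i\ne j}\mu_iQ_{ij}(f_i-f_j)\bar g_i$. By stationarity, the numbers $\mu_iQ_{ij}$ form a circulation. They are therefore a positive combination of simple directed cycles, each of some length $\ell$ with $2\le\ell\le m$. On a cycle $i_1,\dots,i_\ell$, the unitary discrete Fourier transform gives
$$\sum_k(f_{i_k}-f_{i_{k+1}})\bar g_{i_k}=\sum_{\omega^\ell=1,\ \omega\ne1}(1-\omega)\hat f(\omega)\overline{\hat g(\omega)}.$$
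For these $\omega$ we have $\operatorname{Re}(1-\omega)=\frac12|1-\omega|^2\ge|1-\omega|\sin(\pi/m)$. Summing over the cycles, we can write
$$a(f,g)=\sum_kc_kL_k(f)\overline{L_k(g)},$$
where the $L_k$ are linear functionals and $\operatorname{Re}c_k\ge|c_k|\sin(\pi/m)\ge2|c_k|/m$. The first two claims follow, the second by Cauchy–Schwarz.

Since $|\arg c_k|\le\pi/2-\pi/m$, we also have $\operatorname{Re}(z\,a(f,f))\ge0$ whenever $|\arg z|\le\pi/m$. Thus $f_\tau=e^{\tau zQ}f$ satisfies $\frac d{d\tau}\|f_\tau\|^2=-2\operatorname{Re}(z\,a(f_\tau,f_\tau))\le0$. □

The chain may oscillate, and its rates may have very different magnitudes. The next lemma bounds the distance that its distribution travels in terms of $m$ alone.

**Lemma 4.2.** *Let $P(t)=e^{tQ}$. For every state $i$,*
$$\frac12\int_0^\infty\sum_j|P_{ij}'(t)|\,dt\le\kappa(m).$$

*Proof.* We begin with the diagonal entries. Fix $j$, and let $\phi$ be the indicator of $j$ divided by $\sqrt{\mu_j}$. Then $\|\phi\|=1$ and $P_{jj}(t)=\langle e^{tQ}\phi,\phi\rangle$. Let $Q^*$ be the adjoint of $Q$, and put $f_t=e^{tQ}\phi$ and $g_t=e^{tQ^*}\phi$. Then
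$$P_{jj}'(2t)=-a(f_t,g_t),\qquad \tfrac d{dt}\|f_t\|^2=-2\mathcal E(f_t),\qquad \tfrac d{dt}\|g_t\|^2=-2\mathcal E(g_t).$$
Since $Q\mathbf 1=Q^*\mathbf 1=0$, both $f_t$ and $g_t$ have inner product $\sqrt{\mu_j}$ with the unit vector $\mathbf 1$ at all times. Their squared norms therefore start at 1 and stay at least $\mu_j$. So $\int_0^\infty\mathcal E(f_t)\,dt$ and $\int_0^\infty\mathcal E(g_t)\,dt$ are each at most $(1-\mu_j)/2$. By Lemma 4.1 and Cauchy–Schwarz,

$$\int_0^\infty|P_{jj}'(t)|\,dt=2\int_0^\infty|a(f_t,g_t)|\,dt\le\frac m2(1-\mu_j).\tag{5}$$

Now let $j\ne i$, and let $\psi$ be the continuous density of the first hitting time of $j$ from $i$. The strong Markov property gives $P_{ij}(t)=\int_0^t\psi(\tau)P_{jj}(t-\tau)\,d\tau$. Differentiating,
$$P_{ij}'(t)=\psi(t)+\int_0^t\psi(\tau)P_{jj}'(t-\tau)\,d\tau,$$
and hence $\int|P_{ij}'|\le1+\int|P_{jj}'|$. Summing over all $j$ and using (5),
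$$\sum_j\int_0^\infty|P_{ij}'(t)|\,dt\le(m-1)+\frac m2(m-1)=2\kappa(m).\qquad\square$$

### 4.2 The Transient Separation Oracle

We first show that the curve (4) meets the target on average, when it is stopped at an exponentially distributed time. We write $y>0$ when every entry of $y$ is positive.

**Lemma 4.3.** *For every finite game, objective, baseline and $y>0$,*
$$\int_0^\infty e^{-t}F_y(x(t))\,dt\ge v^*.$$

*Proof.* Let $h(t)=W(x(t))$. We have $\dot x^p=x^pQ^p$, and by multilinearity $h'=\sum_pW(\dot x^p,x^{-p})$. Substituting $u^p=W+r^p$ into (3) gives
$$F_y(x(t))=h(t)-h'(t)-\sum_pr^p(\dot x^p(t),x^{-p}(t)).$$
As $h$ is bounded, $\int_0^\infty e^{-t}(h-h')\,dt=h(0)=W(b)$. It remains to bound each player's term.

In the CE case, the values $r^p(j,x^{-p}(t))$ for $j\in S_p$ lie in an interval of length $\delta_p$, and the entries of $\dot x^p$ sum to zero. Thus $r^p(\dot x^p,x^{-p})\le\frac12\delta_p\|\dot x^p\|_1$. By Lemma 4.2, the integral of this bound against $e^{-t}$ is at most $\kappa(m_p)\delta_p$.

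In the coarse case, put $\rho=\sum_jy_{pj}$ and $\sigma_j=y_{pj}/\rho$. Then $x^p(t)=e^{-\rho t}b_p+(1-e^{-\rho t})\sigma$, so
$$r^p(\dot x^p,x^{-p})=\rho e^{-\rho t}\,[r^p(\sigma,x^{-p})-r^p(b_p,x^{-p})]\le\rho e^{-\rho t}\delta_p(b).$$
The integral of this bound against $e^{-t}$ is at most $\delta_p(b)$. □

Some time $t$ therefore has $F_y(x(t))\ge v^*$. For an exact equilibrium we need to find one with only exponentially small error, which sampling would not provide. We use the analyticity of the curve instead.

**Lemma 4.4.** *Given a compact instance, a baseline, a rational $y>0$ and a rational $\epsilon\in(0,1]$, we can list in polynomial time a set $\mathcal T$ of rational times such that $F_y(x(t))>v^*-\epsilon$ for some $t\in\mathcal T$.*

*Proof.* We need a fact about polynomials: *if a real polynomial $q$ of degree at most $D\ge1$ is nonpositive at $8D^4+1$ equally spaced points spanning an interval, then its integral over that interval is nonpositive.* To prove it, rescale the interval to $[0,1]$ and let $A=\max_{[0,1]}|q|$. Markov's inequality for polynomials gives $|q'|\le2D^2A$. Every point is within $1/(16D^4)$ of the grid, so $q\le A/(8D^2)$ throughout. Integrating on one side of a point where $|q|=A$ gives $\int|q|\ge A/(4D^2)$. Hence $\int q=2\int\max(q,0)-\int|q|\le0$.

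Choose a polynomially bounded integer $B$ such that all entries of $y$ lie in $[2^{-B},2^B]$, and such that $m$, $1/\epsilon$, $V$ and all $|F_y(s)|$ are at most $2^B$. Define the entire function
$$f(z)=e^{-z}\big(F_y(x(z))-v^*+\epsilon\big).$$
For real $t\ge0$ we have $|f(t)|\le2^{B+2}e^{-t}$, and Lemma 4.3 gives $\int_0^\infty f\ge\epsilon$.

Next we bound $f$ on the sector $|\arg z|\le\pi/m$. Let $\mu$ be stationary for $Q^p$. The balance equation at $b_p$ gives $\mu_{b_p}(m-1)2^B\ge(1-\mu_{b_p})2^{-B}$, so $\mu_{b_p}\ge2^{-3B}$. By Lemma 4.1, on the sector,
$$\|x^p(z)\|_1=\max_{\|g\|_\infty\le1}\big|(e^{zQ^p}g)_{b_p}\big|\le\mu_{b_p}^{-1/2}\le2^{2B}.$$
Since $\operatorname{Re}z\ge0$ there, we get $|f(z)|\le K:=2^{B+2+2Bn}$.

Put $t_0=2^{-2B-4}$ and $\bar t=2B+4$. The integrals of $|f|$ over $[0,t_0]$ and over $[\bar t,\infty)$ are each at most $\epsilon/4$. Let $t_k=t_0(1+1/m)^k$, and let $J$ be the first index with $t_J\ge\bar t$. Then $J=O(mB)$, $t_J\le2\bar t$, and

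$$\int_{t_0}^{t_J}f\ge\epsilon/2.\tag{6}$$

Choose a polynomially bounded $D$ such that $\theta:=K4^{-D}\le\epsilon/(16\bar t)$. Let $\mathcal T$ consist of $8D^4+1$ equally spaced points spanning each interval $[t_k,t_{k+1}]$, for $0\le k<J$.

Suppose that $f\le0$ on $\mathcal T$. Consider one interval, with midpoint $c$. Its half-length is at most $c/(2m)$, while the disc of radius $2c/m\le c\sin(\pi/m)$ about $c$ lies in the sector. By Cauchy's estimates, the degree-$D$ Taylor polynomial $q$ of $f$ at $c$ is within $K\sum_{k>D}4^{-k}\le\theta$ of $f$ on the interval. Thus $q-\theta$ is nonpositive on the grid and has nonpositive integral. The average of $f$ on the interval is therefore at most $2\theta$. Summing over the intervals gives $\int_{t_0}^{t_J}f\le4\theta\bar t\le\epsilon/4$, which contradicts (6). □

We call the resulting procedure the Transient Separation Oracle.

---

**Algorithm 1** Given rational $y\ge0$ and $\eta\in(0,1]$, finds $s$ with $F_y(s)\ge v^*-\eta$.

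1. Set $\epsilon=\eta/3$, and form $y'$ by adding $\epsilon/(2uN)$ to every entry of $y$. Let $x(t)$ and $\mathcal T$ be the curve and grid for $y'$ and $\epsilon$.
2. For each $t\in\mathcal T$, compute a rational product distribution $\tilde x(t)$ with $|F_{y'}(\tilde x(t))-F_{y'}(x(t))|\le\epsilon$.
3. Choose the $\tilde x(t)$ with the largest value of $F_{y'}$, apply Lemma 3.1 to it, and output the resulting profile.

---

**Lemma 4.5.** *On a compact instance, Algorithm 1 is correct and runs in time polynomial in the size of the instance and the encoding lengths of $y$ and $\eta$.*

*Proof.* Entries of $U$ have absolute value at most $2u$, so $|F_{y'}-F_y|\le\epsilon$ at every profile. By Lemmas 4.4 and 3.1, the output satisfies $F_{y'}(s)\ge v^*-2\epsilon$. Hence $F_y(s)\ge v^*-\eta$.

Only the running time of Step 2 needs comment. It suffices to approximate each $e^{tQ^p}$ by a stochastic matrix to within $2^{-B}\epsilon/n$ in the maximum row-sum norm $\|\cdot\|_\infty$. For large $k$, the matrix $R=I+2^{-k}tQ^p$ is stochastic, and
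$$\|R^{2^k}-e^{tQ^p}\|_\infty\le2^k\,\|R-e^{2^{-k}tQ^p}\|_\infty\le2^{-k}t^2\|Q^p\|_\infty^2 .$$
So a polynomially bounded $k$ suffices. We square $k$ times, rounding to a stochastic matrix after each squaring. A squaring at most doubles the existing error, so polynomially many bits suffice. □

### 4.3 Computing the Equilibrium

The distributions $x(t)$ are generally irrational, and we compute them only approximately. This does no harm, because every cut comes from a pure profile and is therefore an exact constraint. For a trial value $v$, consider the system

$$(U_s)^Ty+\lambda\,(W(s)-v)\le-1\quad\text{for all }s\in S,\qquad y\ge0,\quad\lambda\ge1.\tag{$D_v$}$$

Since $v^*$ is unknown, we search for a good value of $v$, as is usual with approximate separation oracles (cf. [Carr & Vempala, 2002]).

---

**Algorithm 2** Computes an exact equilibrium with expected objective at least $v^*$.

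1. To *test* a value $v$:

   (a) Run the algorithm of Lemma 3.2 on $(D_v)$. If a query violates $y\ge0$ or $\lambda\ge1$, return that constraint. Otherwise call Algorithm 1 on $y/\lambda$ with $\eta=1/(2\lambda)$. If the query violates the constraint of the resulting profile, return that constraint; if not, end the run.

   (b) Let $T$ be the set of profiles generated. Compute a basic optimal solution of $(P)$ restricted to the columns in $T$. The test *succeeds* if this solution exists and has value at least $v$.

2. Run a binary search over the multiples of $1/2$ in $[-V,V+\frac12]$, keeping a lower value that succeeds and an upper value that fails. When they differ by $1/2$, output the solution found for the lower value.

---

**Theorem 4.6.** *For every finite game, objective $W$ and profile $b$, there are a CE $x$ and a CCE $x'$ with*
$$\mathbb E_xW\ge W(b)-\sum_p\kappa(m_p)\delta_p,\qquad \mathbb E_{x'}W\ge W(b)-\sum_p\delta_p(b).$$
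*On a compact instance, Algorithm 2 computes such equilibria in deterministic polynomial time. They are exact and rational, with supports of size at most $1+\sum_pm_p(m_p-1)$ and $1+\sum_pm_p$, respectively.*

*Proof.* We start with existence. Lemma 4.3 gives $\max_sF_y(s)\ge v^*$ for all $y>0$, and so by continuity for all $y\ge0$. By (2), the value of $(P)$ is at least $v^*$.

For the algorithm, we claim that every test with $v\le v^*$ succeeds. At any rational point with $y\ge0$ and $\lambda\ge1$, Lemma 4.5 gives a profile with
$$(U_s)^Ty+\lambda(W(s)-v)=\lambda\,(F_{y/\lambda}(s)-v)\ge\lambda(v^*-v)-\tfrac12>-1.$$
Thus $(D_v)$ is infeasible, and every query receives a violated constraint. By the remark after Lemma 3.2, $(D_v)$ remains infeasible when $S$ is replaced by $T$.

Suppose that no distribution $x$ on $T$ satisfies both $Ux\ge0$ and $\mathbb E_xW\ge v$. By the minimax theorem, there is a vector $(y,\lambda)\ge0$ with $(U_s)^Ty+\lambda(W(s)-v)<0$ for every $s\in T$. Increase $\lambda$ slightly so that it is positive, and then scale the vector up. The result solves the restricted system, which is a contradiction. This proves the claim.

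In particular, the test at $-V$ succeeds. The test at $V+\frac12$ fails, because $W\le u$. The binary search therefore ends with a value $v$ that succeeds while $v+\frac12$ fails. By the claim, $v+\frac12>v^*$. Both $v$ and $v^*$ are multiples of $1/2$, so $v\ge v^*$.

The output satisfies the constraints of $(P)$ exactly. It is a basic solution of a rational program with $N+1$ constraints besides nonnegativity, so it is rational and has at most $N+1$ positive entries.

Finally, there are $O(\log V)$ tests. Each inequality of $(D_v)$ has polynomial encoding length, so each test makes polynomially many queries of polynomial length. Each query is answered in polynomial time by Lemma 4.5, and the program in Step 1(b) has polynomial size. □

## 5 Applications

### 5.1 Potential Games

When the objective is a potential, no assumption beyond those of Ellipsoid Against Hope is needed.

**Corollary 5.1.** *Consider a game with polynomial type, the polynomial expectation property and a potential $\Phi$. Given any profile $b$, an exact CE $x$ with $\mathbb E_x\Phi\ge\Phi(b)$ can be computed in polynomial time.*

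*Proof.* Take $W=\Phi-\Phi(b)$, so that every $\delta_p$ is zero. Changing one player at a time gives
$$W(x)=\sum_p\big[u^p(x^1,\dots,x^p,b_{p+1},\dots,b_n)-u^p(x^1,\dots,x^{p-1},b_p,\dots,b_n)\big].$$
So $W$ is integer-valued, is bounded by $2nu$, and has the polynomial expectation property. Apply Theorem 4.6. □

The same holds for weighted potential games with given weights, since rescaling a player's utility does not change the set of CE.

**Corollary 5.2.** *Consider a class of games as in Corollary 5.1 in which social welfare is nonnegative and is a positive multiple of a potential. For every $\alpha$, an explicitly listed exact CE with at least $\alpha$ times the welfare of the best CE can be found in polynomial time if and only if a profile with at least $\alpha$ times the optimal welfare can.*

*Proof.* An optimal profile maximizes the potential, so it is itself a CE and the two benchmarks coincide. Corollary 5.1 turns a good profile into a good CE. Conversely, the best profile in the support of a good CE is good. □

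In a *cut game*, each player chooses one of two sides, and $p$ receives $a_{pq}\ge0$ for each player $q$ on the other side. If $a_{pq}=a_{qp}$, the weight of the cut is a potential and equals half the welfare. The algorithm of Goemans and Williamson [1995], derandomized by Mahajan and Ramesh [1999], thus yields an exact CE with 0.878 of the optimal welfare. An arbitrary equilibrium guarantees only $1/2$.

Theorem 4.6 makes this robust to asymmetric weights, for which there is no exact potential. Suppose that $|a_{pq}-a_{qp}|\le\gamma(a_{pq}+a_{qp})$ for all pairs. Let $W$ be half the welfare, which is the cut function for the weights $(a_{pq}+a_{qp})/2$. Then $\delta_p\le\frac12\sum_q|a_{pq}-a_{qp}|$. A maximum cut contains at least half of the total weight, so $\sum_p\delta_p\le4\gamma\max W$. We obtain an exact CE with at least $0.878-4\gamma$ of the optimal welfare.

### 5.2 Congestion Games

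In a congestion game, each action is a set of resources, and each of the $k_e$ users of resource $e$ pays a delay $\ell_e(k_e)$. We assume that actions are listed explicitly, in which case the polynomial expectation property holds [Papadimitriou & Roughgarden, 2008]. The social cost and Rosenthal's [1973] potential are
$$C(s)=\sum_ek_e\ell_e(k_e),\qquad\Phi(s)=\sum_e\Phi_e(k_e),\quad\text{where }\Phi_e(k)=\sum_{i=1}^k\ell_e(i).$$
Players now minimize, so Corollary 5.1 gives an exact CE with $\mathbb E\,\Phi\le\Phi(b)$.

For fair cost sharing, where $\ell_e(k)=c_e/k$, we have $C\le\Phi\le H_nC$, with $H_n$ the harmonic number. Any profile $b$ can therefore be converted into an exact CE of expected cost at most $H_nC(b)$. This factor equals the Nash price of stability, whereas the price of anarchy is $n$ [Anshelevich et al., 2008].

For increasing delays, we choose the baseline by a Poisson relaxation in the style of Makarychev and Sviridenko [2018] and Paccagnan and Gairing [2021], applied to the potential. Let $\mathrm{St}(i,j)$ denote the Stirling numbers of the second kind.

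**Theorem 5.3.** *Fix $d\ge1$. Consider congestion games with explicitly listed actions whose delays are polynomials of degree at most $d$ with nonnegative rational coefficients. We can compute in polynomial time an exact CE of expected cost at most $\alpha_d\min_sC(s)$, where*
$$\alpha_1=\frac{37}{18},\qquad \alpha_d=(d+1)\sum_{j=1}^{d+1}\frac{\mathrm{St}(d+1,j)}j\quad\text{for }d\ge2.$$

*Proof.* Let $\Psi_e(z)=\mathbb E\,\Phi_e(Z)$, where $Z$ is Poisson with mean $z$. For $\ell_e(k)=k^i$, we have $\Psi_e'(z)=\mathbb E(Z+1)^i=\mathbb E[Z^{i+1}]/z$, and so

$$\Psi_e(z)=\sum_{j=1}^{i+1}\mathrm{St}(i+1,j)\,z^j/j.\tag{7}$$

In general $\Psi_e$ is a nonnegative combination of these polynomials, and hence convex on $z\ge0$. Let $\bar\Psi_e\ge\Psi_e$ be its piecewise linear interpolation at $0,\dots,n$.

The expected load $z_e$ of a resource is linear in the players' mixed strategies. A linear program therefore finds a product distribution $x$ minimizing $\sum_e\bar\Psi_e(z_e)$. Let $o_e$ be the loads in a cost-minimizing profile $s^*$. A sum of independent Bernoulli variables is dominated in the convex order by a Poisson variable of the same mean, and $\Phi_e$ is convex. Hence
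$$\Phi(x)\le\sum_e\Psi_e(z_e)\le\sum_e\bar\Psi_e(z_e)\le\sum_e\Psi_e(o_e).$$
Fixing one player at a time, as in Lemma 3.1, gives a profile $b$ with $\Phi(b)\le\Phi(x)$. Corollary 5.1 now yields an exact CE with

$$\mathbb E\,\Phi\le\sum_e\Psi_e(o_e).\tag{8}$$

Since $o_e$ is a nonnegative integer and $\mathrm{St}(i,j)$ is nondecreasing in $i$ for $j\ge1$, equation (7) gives $\Psi_e(o_e)\le o_e\ell_e(o_e)\sum_j\mathrm{St}(d+1,j)/j$. Together with $C\le(d+1)\Phi$, this proves the bound for $d\ge2$.

For $d=1$, we combine (8) with the incentive constraints, following the approach of Christodoulou and Koutsoupias [2005] to the price of stability. No player gains by always playing $s^*_p$, so

$$\mathbb E\,C\le\mathbb E\sum_eo_e\ell_e(k_e+1).\tag{9}$$

We claim that for all integers $k,o\ge0$,
$$k\ell_e(k)\le\tfrac{37}{18}\,o\ell_e(o)+\tfrac7{12}\big[k\ell_e(k)-o\ell_e(k+1)\big]+\tfrac{17}{18}\big[\Phi_e(k)-\Psi_e(o)\big].$$
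By linearity it suffices to check two delays. For $\ell_e=1$, the right side minus the left is $\frac{19}{36}(k+o)\ge0$. For $\ell_e(k)=k$, it is
$$\tfrac1{36}\big[2k^2+(17-21o)k+57o^2-55o\big].$$
This is nonnegative when $o=0$. When $o\ge1$, the bracketed quadratic in $k$ has discriminant $-(o-1)(15o+289)\le0$, so it is again nonnegative. Now sum the claim over resources, take expectations, and apply (8) and (9). □

Paccagnan and Gairing [2021] show that approximating $\min_sC(s)$ within any factor below the Bell number $\sum_j\mathrm{St}(d+1,j)$ is NP-hard. This also applies to an explicitly listed CE, by taking the best profile in its support. Thus $\alpha_d$ is within a factor $d+1$ of the best achievable ratio unless P = NP, and $\alpha_1$ is within 3% of it.

## 6 Lower Bounds

We first examine the coefficients in Theorem 4.6.

**Proposition 6.1.** *The coefficient 1 cannot be reduced, either for two-action CE or for CCE. For CE with $m$ actions, $\kappa(m)$ cannot be replaced by anything less than $(m-1)/4$.*

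*Proof.* For the first claim, take actions $\{0,1\}$, utilities $u^p(s)=s_p$, objective $W=-(\delta-1)\sum_ps_p$ and baseline $b=0$. Then $\delta_p=\delta_p(b)=\delta$. The only CCE is the all-ones profile, which loses $n(\delta-1)$. Now let $\delta$ grow.

For the second claim, we use a version of the traveler's dilemma [Basu, 1994]. Two players choose from $\{0,\dots,m-1\}$, and $W=2\min(s_1,s_2)$. Each receives $W$ plus a bonus of 4, 1 or 0, according to whether her action is below, equal to or above the other's. Thus $\delta_1,\delta_2\le4$.

Given a CE, let $k$ be the largest action recommended to either player, say to player 1, and suppose $k>0$. Let $j\le k$ be the largest action of player 2 that occurs with it. If $j=0$, player 1 gains by switching from $k$ to 0. If $j\ge1$, switching to $j-1$ gains at least 1 when $s_2=j$ and loses nothing when $s_2<j$. Hence $k=0$, and the only CE is $(0,0)$. Relative to $b=(m-1,m-1)$, it loses $2(m-1)\ge\frac{m-1}4(\delta_1+\delta_2)$. □

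No polynomial bound of this kind holds for Nash equilibrium.

**Proposition 6.2.** *For $n=2k+1$, there are an $n$-player two-action game and an objective $W$, with every $\delta_p\le2$, such that every mixed Nash equilibrium $x$ has $W(x)\le\max W-3(2^k-1)$.*

By Theorem 4.6, the same game has a CE with $\mathbb E\,W\ge\max W-2n$.

*Proof.* The cube $\{0,1\}^n$ contains an induced path $w_0,\dots,w_L$ with $L=3\cdot2^k-2$. To build it, start from a single edge and repeatedly replace the path by
$$(w_0,00),\dots,(w_L,00),\ (w_L,01),\ (w_L,11),\dots,(w_0,11).$$
Set $W(w_i)=-i$, and set $W=-M$ off the path, where $M$ is large. Let $u^p=W$ everywhere, except that the player who moves between $w_{i-1}$ and $w_i$ receives a bonus of 2 at $w_i$. Then $\delta_p\le2$, and each forward move along the path gains its mover exactly 1.

Suppose that for arbitrarily large $M$ there is a Nash equilibrium $x$ with $W(x)>-(L-1)$. It puts probability at most $L/M$ off the path. A subsequence of these equilibria converges to a product distribution $x^*$ supported on the path. The support of $x^*$ is a subcube, and the path contains no four-cycle, so the support is $\{w_i\}$ or $\{w_i,w_{i+1}\}$ for some $i$. The bound on $W(x)$ forces $i<L$. Let $p$ be the player who moves from $w_i$ to $w_{i+1}$.

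We claim that for large $M$ along the subsequence, every $q\ne p$ plays her action in $w_i$ with probability 1. Her payoff from that action is bounded below independently of $M$, since she plays it with probability tending to 1 and the off-path probability is at most $L/M$. If her other action leaves the path from some point in the support of $x^*$, its payoff tends to $-\infty$, and the claim holds for her.

Since the path is induced, only one case remains: the support is $\{w_i\}$, and $q$ is the player who moved into $w_i$. All players except $p$ and $q$ are then pure. Switching costs $q$ exactly 1 if $p$ stays at $w_i$, and takes her off the path if $p$ has moved. So the claim holds for $q$ as well.

Player $p$ now strictly prefers to move, so $x$ is the point mass at $w_{i+1}$. This contradicts $x^*(w_i)>0$. Hence, for large $M$, every Nash equilibrium has $W(x)\le-(L-1)=-3(2^k-1)$, while $\max W=0$. □

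## 7 Conclusion

Any profile of a finite game can be replaced by an exact correlated equilibrium whose loss in a given objective is bounded by the players' misalignments and their numbers of actions. On compact instances the replacement takes polynomial time. The method is to stop the dual Markov chains before they reach stationarity. Pure-profile cuts then turn an approximate search over stopping times into an exact equilibrium.

Three questions remain. The best possible $\kappa(m)$ lies between linear and quadratic in $m$, and a linear bound in Lemma 4.2 would settle its order. Our guarantee holds in expectation, and we do not know whether, in a compact potential game, one can efficiently find a CE in which every profile has potential at least $\Phi(b)$. Finally, our running time is a large polynomial, and a practical implementation would need a much more economical search over stopping times.
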